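# On the Region of Convergence of Iterative Hard Thresholding for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu, Chunikhina and Raich proved that iterative hard thresholding with unit step size (IHTSVD) completes a rank-$r$ matrix at the asymptotic rate $1-\lambda$, provided that the initial Frobenius error is below a constant times $\lambda\sigma_r$. Here $\sigma_r$ is the least nonzero singular value, and $\lambda$ depends on the singular subspaces and the sampling set. We show that the region in which this rate holds grows with the dimension. For every $m\times n$ instance with $m\le n$ and $\lambda>0$, we give an explicit convex region of convergence. It contains the ball of radius $c\sqrt\lambda\,\sigma_r$ and all but a fraction $e^{-n}$ of the ball of radius $c\,\sigma_r\sqrt{\lambda m}/r^{1/4}$. The second radius is optimal in $\lambda$, $m$ and $r$ simultaneously. When the singular vectors are randomly oriented, as in the random orthogonal model, the factor $r^{1/4}$ disappears: an isotropic initial error only has to be below $c\lambda^2\sigma_r$ in the spectral norm. Neither incoherence nor random sampling is assumed.

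## I. Introduction

Matrix completion asks for a matrix $M\in\mathbb R^{m\times n}$ of rank $r$, given its entries on a set $\Omega$. Such a matrix has $(m+n-r)r$ degrees of freedom. Candès and Recht [1] showed that nuclear norm minimization recovers it from few entries when $M$ is incoherent and $\Omega$ is random.

Iterative hard thresholding is a cheaper approach, which alternates a gradient step with a truncated singular value decomposition [2]. Its unit-step version, IHTSVD, has a local theory that needs neither assumption. Building on [3], Vu, Chunikhina and Raich [4] proved that a single eigenvalue $\lambda$ governs its asymptotic rate, and that a Frobenius ball of radius proportional to $\lambda\sigma_r$ lies in the region of convergence.

For large matrices this ball is very small. Since $\|M\|_F\ge\sqrt r\,\sigma_r$, it admits only a vanishing relative error in the large-scale setting of [4], where $r$ is proportional to the dimensions.

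This paper makes three contributions, summarized in Table I. First, under the same hypothesis on $M$ and $\Omega$ as in [4], we find a region of convergence whose radius in almost all directions grows polynomially with the dimension. Second, we construct instances showing that this radius is optimal. Third, we prove that such instances are exceptional. For a randomly oriented $M$ and an isotropic initial error, the Frobenius norm in the initial condition can be replaced by the spectral norm.

*Table I. Frobenius radius of convergence of IHTSVD for $m\le n$, up to absolute constants.*

| Result | Instances | Starting points | Radius |
|---|---|---|---|
| [4, Theorem 1] | all | all | $\lambda\sigma_r$ |
| Theorem 1(b) | all | all | $\sqrt\lambda\,\sigma_r$ |
| Theorem 1(c), sharp by Theorem 2 | all | probability $1-e^{-n}$ | $\sigma_r\sqrt{\lambda m}/r^{1/4}$ |
| Theorem 3, sharp in $m$ | randomly oriented | probability $1-e^{-r}$ | at least $\lambda^2\sigma_r\sqrt m$ |

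## II. Preliminaries

### A. Notations

We assume $m\le n$, transposing if necessary. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $A^+$ is the pseudoinverse. Balls, Lipschitz constants and norms $\|\cdot\|$ of linear maps between matrix spaces all refer to the Frobenius norm.

For matrices we also use the unitarily invariant norm $|A|=(\sum_{i\le r}\sigma_i(A)^4)^{1/4}$. It satisfies
$$\|A\|_2\le|A|\le\min\{\|A\|_F,\ r^{1/4}\|A\|_2\},\qquad \|AB\|_F\le|A|\,|B|. \tag{1}$$
The last inequality requires $A$ or $B$ to have rank at most $r$. It follows from von Neumann's trace inequality and the Cauchy–Schwarz inequality.

### B. Background

Let $M=U\Sigma V^\top$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Write $P_U=UU^\top$ and $P_U^\perp=I-P_U$, and similarly for $V$. Put $\mathcal P_\perp Z=P_U^\perp ZP_V^\perp$ and $\mathcal P_\parallel=I-\mathcal P_\perp$.

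Let $\mathcal L\neq\{0\}$ be the space of matrices supported on the unobserved set $\bar\Omega$, with orthogonal projection $\mathcal P_{\bar\Omega}=I-\mathcal P_\Omega$. With $\mathcal P_r$ the rank-$r$ truncation, IHTSVD is
$$X^{(k+1)}=\mathcal P_r\big(\mathcal P_{\bar\Omega}X^{(k)}+\mathcal P_\Omega M\big). \tag{2}$$

On $\mathcal L$, define $H=\mathcal P_{\bar\Omega}\mathcal P_\perp$ and $\mathcal A=I-H$. This is the matrix $H$ of [4], and $\langle Z,HZ\rangle=\|\mathcal P_\perp Z\|_F^2$ for $Z\in\mathcal L$. We assume $\lambda_{\min}(H)>0$ and set
$$\rho=1-\lambda_{\min}(H),\qquad \lambda=\min\{\lambda_{\min}(H),1/2\},\qquad q=e^{-\lambda/8}.$$
Let $\mathcal R(E)=\mathcal P_r(M+E)-M-\mathcal P_\parallel E$. The error $E_k=\mathcal P_{\bar\Omega}(X^{(k)}-M)$ satisfies
$$E_{k+1}=\Phi(E_k):=\mathcal AE_k+\mathcal P_{\bar\Omega}\mathcal R(E_k),\qquad \|X^{(k+1)}-M\|_F\le2\|E_k\|_F. \tag{3}$$

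**Definition 1.** A random matrix $Z$ is *isotropic* if $ZQ$ has the law of $Z$ for every $Q$ in the orthogonal group $\mathbb O(n)$.

Examples are the uniform law on a centered ball and the Gaussian noise used for initialization in the experiments of [4].

### C. Related Work

The result that we improve is the following.

**Proposition 1** ([4, Theorem 1]). *If $\|X^{(0)}-M\|_F<c\,\lambda_{\min}(H)\sigma_r$, then IHTSVD reaches relative accuracy $\epsilon$ within $\log(1/\epsilon)/\log(1/\rho)$ iterations, plus a term independent of $\epsilon$.*

Other local analyses appear in [5] and [6]. For Riemannian gradient descent with incoherent $M$ and random sampling at rate $p$, Wei et al. [7] obtained a Frobenius radius of order $\sqrt p\,\sigma_r$ up to a logarithm, and Cai, Lu and You [8] obtained $\sqrt p\,\sigma_r/128$. The square root in our radius has the same geometric origin. None of these radii grows with the dimension.

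Control of iterates in stronger norms underlies the global guarantees of Ding and Chen [9] for step size $1/p$, and of Stöger and Zhu [10] for matrix sensing. The multiscale methods of [8] and Hariri [11] attain near-optimal and optimal sample complexity. These completion results assume incoherence, random sampling and at least logarithmic oversampling. They do not cover a general instance with $\lambda>0$, nor the regime of proportional rank.

Section III treats arbitrary instances, and Section IV treats randomly oriented ones. The lemmas and the lower bound are proved in the appendices.

## III. Local Convergence of IHTSVD

### A. Main Result

Let $h_1<h_2<\cdots$ be the distinct eigenvalues of $H$, and let $\mathcal E_j$ project onto the sum of the first $j$ eigenspaces. The map $\mathcal V=\mathcal P_\perp H^{-1/2}$ is an isometry on $\mathcal L$. Define the seminorm
$$\|Z\|_H=\max_j\ \max\big\{|\mathcal E_j\mathcal P_{\bar\Omega}Z|,\ |\mathcal V\mathcal E_j\mathcal P_{\bar\Omega}Z|\big\}. \tag{4}$$

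**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that the following holds whenever $\lambda_{\min}(H)>0$. Let $\mathcal D=\{X:\|X-M\|_H<c_1\sqrt\lambda\,\sigma_r\}$.*

*(a) For every $X^{(0)}\in\mathcal D$ and all $k\ge0$,*
$$\|X^{(k)}-M\|_F\le8(1-\lambda)^k\|X^{(0)}-M\|_F,\qquad \limsup_{k\to\infty}\|X^{(k)}-M\|_F^{1/k}\le\rho. \tag{5}$$
*For almost every $X^{(0)}\in\mathcal D$, the limit exists and equals $\rho$.*

*(b) $\mathcal D$ contains the open ball of radius $c_1\sqrt\lambda\,\sigma_r$ about $M$.*

*(c) If $Z$ is isotropic and $\|Z\|_2\le c_2\sqrt\lambda\,\sigma_r/r^{1/4}$, then $M+Z\in\mathcal D$ with probability at least $1-e^{-n}$. Moreover, $\mathcal D$ contains all but a fraction $e^{-n}$ of the ball about $M$ of radius*
$$c_2\,\sigma_r\sqrt{\lambda m}\,/\,r^{1/4}. \tag{6}$$

Up to a constant, (6) exceeds the radius of Proposition 1 by a factor of at least $m^{1/4}/\sqrt\lambda$. At bounded rank the factor is $\sqrt{m/\lambda}$. The next theorem shows that (6) is optimal.

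**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $C_0\le r\le m/C_0$, $m\le n$ and $\lambda_0\in(0,1]$. Then there are a rank-$r$ matrix $M$ with $\sigma_1\le C_0\sigma_r$, a set $\Omega$ with $\lambda_0/C_0\le\lambda_{\min}(H)\le\lambda_0$, and a radius*
$$R\le C_0\,\sigma_r\sqrt{\lambda m}\,/\,r^{1/4},$$
*such that IHTSVD converges to a matrix other than $M$ from at least nine tenths of the ball of radius $R$ about $M$.*

**Remark 1.** The exceptional set in Theorem 1(c) cannot be removed. Let $M$ be supported on the upper left $r\times r$ block, and let $\bar\Omega$ be the complementary lower right block, so that $H=I$. If $\|E_0\|_2>\sigma_r$ then, ties apart, every truncation retains the top singular component of $E_0$. Thus convergence does not hold throughout any ball of radius greater than $\sigma_r$.

### B. Proof of Theorem 1

We split the error into its linear part $L_k=\mathcal A^kE_0$ and a remainder $F_k=E_k-L_k$. The linear part may have a large Frobenius norm, but it is small in $|\cdot|$. By (1), this suffices to keep the remainder small in the Frobenius norm.

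All lemmas assume $\sigma_r\ge1$, which can be arranged by scaling. The first refines the expansion of $\mathcal P_r$ in [12] and uses the derivative formula of [13].

**Lemma 1.** *Let $\varepsilon=\|E\|_2\le1/4$, $\nu=\|\mathcal P_\perp E\|_2$ and $\mathcal Q(A,B)=(M^+)^\top A^\top B+BA^\top(M^+)^\top$. Then*
$$\|\mathcal P_\perp\mathcal R(E)\|_F\le C|E|^2,\qquad \|\mathcal P_\parallel\mathcal R(E)\|_F\le C|E|\big(|\mathcal P_\perp E|+|E|^2\big), \tag{7}$$
*and (7) also holds with the spectral norm throughout. Furthermore,*
$$\|\mathcal P_\parallel\mathcal R(E)-\mathcal Q(E,\mathcal P_\perp E)\|_F\le C|E|^3, \tag{8}$$
$$\|d\mathcal R_E\|\le C\varepsilon,\qquad \|\mathcal P_\parallel d\mathcal R_E[Z]\|_F\le C\varepsilon\|\mathcal P_\perp Z\|_F+C(\nu+\varepsilon^2)\|Z\|_F, \tag{9}$$
$$\|d\Phi_E\|\le1-\lambda+C(\sqrt\lambda\,\varepsilon+\varepsilon^2+\nu)\qquad\text{if }E\in\mathcal L. \tag{10}$$

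**Lemma 2.** *For $k\ge0$ we have $\|\mathcal A^k\|\le q^{8k}$ and*
$$\|\mathcal P_\perp\mathcal A^k\|=\|\mathcal A^k\mathcal P_{\bar\Omega}\mathcal P_\perp\|\le\frac{Cq^{4k}}{\sqrt{k+1}},\qquad \|\mathcal P_\perp\mathcal A^k\mathcal P_{\bar\Omega}\mathcal P_\perp\|\le\frac{Cq^{4k}}{k+1}. \tag{11}$$
*For $E\in\mathcal L$,*
$$|\mathcal A^kE|\le q^{8k}\|E\|_H,\qquad \sum_{k\ge0}|\mathcal P_\perp\mathcal A^kE|\le C\|E\|_H/\sqrt\lambda. \tag{12}$$

Put $f_k=\|F_k\|_F$, $g_k=\|\mathcal P_\perp F_k\|_F$ and $\ell_k=|\mathcal P_\perp L_k|$.

**Lemma 3.** *If $\max\{|L_k|,f_k\}\le\alpha\le c$, then*
$$f_{k+1}^2\le f_k^2-\tfrac34g_k^2+C\alpha^2(\ell_k+\alpha^2). \tag{13}$$

**Lemma 4.** *The bounds (5) hold whenever*
$$\sum_{k\ge0}\big(\sqrt\lambda\,\|E_k\|_2+\|E_k\|_2^2+\|\mathcal P_\perp E_k\|_2\big)\le c. \tag{14}$$

The last lemma collects standard concentration facts.

**Lemma 5.** *Let $t\ge1$, and give the orthogonal groups their Haar measures.*

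*(a) If $f:\mathbb O(d)\to\mathbb R$ is $b$-Lipschitz, then $\mathbb P(|f-\mathbb Ef|>Cbt)\le e^{-dt^2}$.*

*(b) If $F:\mathbb O(n)\to\mathbb R^{m\times n}$ is $b$-Lipschitz, then $\mathbb P(\|F-\mathbb EF\|_2>Cbt)\le e^{-nt^2}$.*

*(c) Let $Z$ be uniform on the centered ball of radius $\tau\sqrt{mn}$. A fixed submatrix with at most $d$ rows and $d$ columns has spectral norm at most $C\tau\sqrt d$ with probability at least $1-e^{-2d}$.*

We now prove the theorem, with $\sigma_r=1$ and $a=c_1\sqrt\lambda$. We claim that $f_k\le aq^k$ for all $k$. We have $f_0=0$. Suppose that the claim holds for all $j\le k$. By (12), Lemma 3 applies with $\alpha=aq^j$. Since $g_j^2\ge\lambda f_j^2$ and $1-\lambda/2\le q^2$, it gives
$$f_{j+1}^2+\tfrac14g_j^2\le q^2f_j^2+Ca^2q^{2j}(\ell_j+a^2q^{2j}).$$
Divide by $q^{2j+2}$, sum over $j\le k$, and use (12):
$$q^{-2k-2}f_{k+1}^2+\tfrac14\sum_{j\le k}q^{-2j}g_j^2\le Ca^2\Big(\frac a{\sqrt\lambda}+\frac{a^2}\lambda\Big)\le a^2$$
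for small $c_1$. This proves the claim. By Cauchy–Schwarz it also gives $\sum_kg_k\le Ca/\sqrt\lambda$.

Now $\|E_k\|_2\le2aq^k$ and $\|\mathcal P_\perp E_k\|_2\le\ell_k+g_k$. Hence the sum in (14) is at most $Cc_1$, and Lemma 4 yields (5). Exactness of the rate is proved at the end of Appendix A.

Part (b) holds because $\|Z\|_H\le\|Z\|_F$.

For (c), represent $Z$ in law as $Z_0Q$, with $Q$ Haar and independent of $Z_0$, and condition on $Z_0$. For any linear contraction $\mathcal G$, the map $Q\mapsto\mathcal G(Z_0Q)$ has mean zero and is $\|Z_0\|_2$-Lipschitz. At most $2mn$ contractions occur in (4). Lemma 5(b) with $t=2$, together with (1), therefore gives
$$\mathbb P\big(\|\mathcal GZ\|_H>Cr^{1/4}\|Z\|_2\big)\le2mn\,e^{-4n}\le e^{-2n}. \tag{15}$$
Taking $\mathcal G=I$ proves the first assertion. Lemma 5(c) with $d=n$ then proves the second. ∎

## IV. Convergence of IHTSVD for Large-Scale Matrix Completion

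### A. Overview

In the instance of Theorem 2, about $r$ small quadratic effects add up in one direction. This requires a particular alignment of the left and right singular vectors, which a random rotation destroys.

**Definition 2.** $M$ is *randomly oriented* if $M=UO\Sigma V^\top$, where $O$ is Haar distributed on $\mathbb O(r)$, and $U,\Sigma,V$ and $\Omega$ are fixed and arbitrary.

The random orthogonal model of [1], [4], with any independent sampling set, is a mixture of such models. The operator $H$ does not depend on $O$, so the rotation acts only on the nonlinear term in (3). The proof rests on this fact.

**Theorem 3.** *Let $M$ be randomly oriented with $\lambda_{\min}(H)>0$. Let $Z=X^{(0)}-M$ be isotropic and independent of $O$. For a sufficiently small absolute constant $c_3$, put*
$$\theta=\max\{\lambda,\sqrt{r/n}\},\qquad \omega=c_3\,\theta\sqrt{\frac{\lambda}{\log(1/\lambda)}}\ \ge\ c_3\lambda^2 .$$
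*Suppose that $\|Z\|_2\le\omega\sigma_r$, or that $Z$ is uniform on the ball of radius $\omega\sigma_r\sqrt m$. Then (5) holds with probability at least $1-e^{-r}$.*

**Remark 2.** Let $r\asymp m\asymp n$, with $\lambda$ and $\sigma_r/\sigma_1$ bounded below. The admissible relative error $\|Z\|_F/\|M\|_F$ has order $m^{-1/2}$ in Proposition 1 and $m^{-1/4}$ in Theorem 1. In Theorem 3 it is a positive constant.

**Remark 3.** The order $\sqrt m$ is optimal. Take the instance of Remark 1, with any orientation and $r\le m/2$, and let $Z$ be uniform on the ball of radius $2\sigma_r\sqrt m$. With probability tending to one as $n\to\infty$, a single row of $E_0$ has norm greater than $\sigma_r$, so IHTSVD fails.

### B. Odd Matrix Functions of a Large Orthogonal Matrix

A net argument on $\mathbb O(r)$ loses a factor $\sqrt{n/r}$ in the spectral norm. We avoid this loss by measuring sensitivity one column at a time.

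**Definition 3.** For a Lipschitz matrix-valued map $F$ on $\mathbb O(r)$ with columns $F^j$, let
$$s(F)^2=\sup_O\sum_j\ \limsup_{O'\to O}\frac{\|F^j(O')-F^j(O)\|_2^2}{\|O'-O\|_F^2},$$
with $s(F)=0$ if $r=1$.

**Proposition 2** (Bandeira, Boedihardjo and van Handel [14]). *Let $X$ be a centered jointly Gaussian matrix with at most $d$ rows and $d$ columns. Put $\sigma^2=\max\{\|\mathbb EXX^\top\|_2,\|\mathbb EX^\top X\|_2\}$, and let $v^2$ be the spectral norm of the covariance matrix of its entries. Then $\mathbb E\|X\|_2\le C(\sigma+v\log^{3/2}(2d))$.*

Combining this with an adaptation of the Maurey–Pisier rotation argument [15] gives a bound that is free of the dimensions.

**Lemma 6.** *If $F:\mathbb O(r)\to\mathbb R^{m\times n}$ is odd and $b$-Lipschitz, and $s(F),s(F^\top)\le\sqrt r\,b$, then $\mathbb E\|F\|_2\le Cb$.*

### C. Proof of Theorem 3

Let $\sigma_r=1$ and $\Lambda=\log(1/\lambda)$. For a small absolute constant $c_0$, put
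$$\delta=c_0\theta,\qquad \epsilon=\delta\sqrt{\lambda/\Lambda},\qquad u_k=(k+1)^{-1/2}+\sqrt{\lambda\Lambda}.$$
Then $\epsilon\le\delta$ and $\epsilon\le u_k\le2$. By conditioning and Lemma 5(c), it suffices to bound the failure probability by $e^{-2r}$ when $Z=Z_0Q$. Here $Z_0$ is fixed with $\|Z_0\|_2\le c_0\epsilon$, and $Q$ is Haar on $\mathbb O(n)$ and independent of $O$.

Let $\operatorname{clip}_a$ replace each singular value $\sigma$ by $\min\{\sigma,a\}$. It is the metric projection onto a symmetric convex set, so it is odd and 1-Lipschitz. Every $E$ is the orthogonal sum of three *blocks*,
$$P_UE,\qquad P_U^\perp EP_V,\qquad \mathcal P_\perp E.$$
Let $\Pi_k$ clip these at the levels $\epsilon q^k$, $\epsilon q^k$ and $\epsilon q^ku_k$, respectively. Write $\mathcal R_O$ for the residual at $UO\Sigma V^\top$, and define
$$\tilde E_0=\operatorname{clip}_\epsilon(E_0),\qquad \tilde E_{k+1}=\mathcal P_{\bar\Omega}\big(\mathcal P_\parallel\tilde E_k+\mathcal R_O(\Pi_k\tilde E_k)\big). \tag{16}$$
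If no clipping is active, then $\tilde E_k=E_k$ for all $k$. Also, $\tilde E_k$ changes sign under $(Q,O)\mapsto(-Q,-O)$.

**Lemma 7.** *There is an absolute constant $C_1$ such that the following holds for all small $c_0$ and all $k\ge1$, with $b_k=C_1c_0\epsilon q^{2k}$. Each of the first two blocks $F$ of $\tilde E_k$ is $b_k$-Lipschitz in $Q$ and $\theta b_k$-Lipschitz in $O$. For each fixed $Q$, it satisfies $s(F),s(F^\top)\le\sqrt r\,b_k$. The same holds for the third block, with $b_ku_k$ in place of $b_k$.*

Let $F$ be one of the blocks, let $b$ be its constant in Lemma 7, and put $\bar F(O)=\mathbb E_QF$. This map is odd, and it inherits the bounds of Lemma 7 by Fatou's lemma and Minkowski's inequality. Lemma 6 gives $\mathbb E\|\bar F\|_2\le Cb$.

Put $p=r/\theta^2\in[r,n]$. Apply Lemma 5(a) to $\|\bar F\|_2$, and Lemma 5(b) to $F$ with $O$ fixed. This gives
$$\mathbb P(\|F\|_2>Cbt)\le2e^{-pt^2},\qquad t\ge1.$$
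For $t=3q^{-k}$ and small $c_0$, the threshold $Cbt$ lies below the clipping level. By Lemma 5(b), the initial clipping is active with probability at most $e^{-9n}$. So some clipping is active with probability at most
$$6\sum_{k\ge0}e^{-9p(1+\lambda k/4)}\le9e^{-9p}/\lambda .$$
If $\lambda\ge e^{-p}$, this is at most $e^{-2r}$. When no clipping is active, the sum in (14) is at most $C\epsilon\sqrt{\Lambda/\lambda}=C\delta$, and Lemma 4 gives (5).

Finally, suppose $\lambda<e^{-p}$. Then $\theta\ne\lambda$, since otherwise $p\ge\lambda^{-2}>\Lambda$. Hence $p=n<\Lambda$ and $\|Z\|_F\le c_0\epsilon\sqrt m\le c_0^2\sqrt\lambda$. Theorem 1(b) now applies. ∎

## V. Conclusions and Future Work

For typical starting points, the largest radius of convergence that IHTSVD guarantees on every instance has order $\sigma_r\sqrt{\lambda m}/r^{1/4}$. For randomly oriented matrices it has order $\sigma_r\sqrt m$, up to a factor depending only on $\lambda$.

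We do not claim that the dependence on $\lambda$ in Theorem 3 is optimal. The probabilistic statements also require an isotropic initial error, so they do not cover starting points computed from the observed entries. Both questions remain open here.

## Appendix A: Lemmas for Theorem 1

**Proof of Lemma 1.** Let $Y=\mathcal P_r(M+E)$ and $N=M+E-Y$. Weyl's inequalities give $\sigma_r(Y)\ge3/4$ and $\sigma_i(N)\le\sigma_i(E)$. In particular, $\mathcal P_r$ is analytic near $M+E$.

Use block coordinates in which $M=\operatorname{diag}(\Sigma,0)$. Since $\|Y-M\|_2\le1/2$, we have $\|Y_{11}^{-1}\|_2\le2$. Put $S=Y_{21}Y_{11}^{-1}$ and $T=Y_{11}^{-1}Y_{12}$. Then $|S|,|T|\le4|E|$ and $\|S\|_2,\|T\|_2\le4\varepsilon$. The relations $\operatorname{rank}Y=r$, $Y^\top N=0$ and $NY^\top=0$ give
$$\mathcal R(E)=\mathcal P_\perp E-N=\begin{pmatrix}-S^\top N_{22}T^\top&S^\top N_{22}\\ N_{22}T^\top&SY_{12}\end{pmatrix},\qquad N_{22}=E_{22}-SY_{12}.$$
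Together with (1), this proves both versions of (7). It also gives $\|N\|_2\le C(\nu+\varepsilon^2)$.

Next, $S-E_{21}\Sigma^{-1}=-N_{21}Y_{11}^{-1}+E_{21}(Y_{11}^{-1}-\Sigma^{-1})$, so $|S-E_{21}\Sigma^{-1}|\le C|E|^2$. Similarly, $|T-\Sigma^{-1}E_{12}|\le C|E|^2$. Substituting these estimates proves (8).

Let $\hat{\mathcal P}_\perp$ and $\hat{\mathcal P}_\parallel$ be the normal and tangent projections at $Y$. The column and row spaces of $Y$ are the graphs of $S$ and $T^\top$, so $\|\hat{\mathcal P}_\perp-\mathcal P_\perp\|\le C\varepsilon$. Differentiating $Y^\top N=0$ and $NY^\top=0$ in the direction $Z$ gives
$$\dot Y=\hat{\mathcal P}_\parallel Z+\mathcal W\dot Y,\qquad \mathcal WA=NA^\top(Y^+)^\top+(Y^+)^\top A^\top N. \tag{17}$$
Here $\|\mathcal W\|\le\frac83\|N\|_2\le\frac23$. Hence
$$d\mathcal R_E=\mathcal P_\perp-\hat{\mathcal P}_\perp+\mathcal K,\qquad\|\mathcal K\|\le C(\nu+\varepsilon^2).$$
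Since $\|\mathcal P_\parallel\hat{\mathcal P}_\perp Z\|_F\le C\varepsilon\|\hat{\mathcal P}_\perp Z\|_F\le C\varepsilon\|\mathcal P_\perp Z\|_F+C\varepsilon^2\|Z\|_F$, we obtain (9).

Finally, $d\Phi_E=\mathcal P_{\bar\Omega}\hat{\mathcal P}_\parallel+\mathcal P_{\bar\Omega}\mathcal K$ on $\mathcal L$. The first term is positive semidefinite. Its quadratic form at a unit $Z\in\mathcal L$ is
$$1-\|\hat{\mathcal P}_\perp Z\|_F^2\le1-(\sqrt\lambda-C\varepsilon)_+^2\le1-\lambda+2C\sqrt\lambda\,\varepsilon.$$
This proves (10). ∎

**Proof of Lemma 2.** On $\mathcal L$ we have $\mathcal P_\perp=\mathcal VH^{1/2}$. For $\gamma\in\{1/2,1\}$ and $x\in[\lambda,1]$,
$$x^\gamma(1-x)^k\le q^{4k}x^\gamma e^{-kx/2}\le Cq^{4k}(k+1)^{-\gamma}.$$
This gives (11).

Summation by parts gives $\phi(H)=\sum_j(\phi(h_j)-\phi(h_{j+1}))\mathcal E_j$, where the value after the last eigenvalue is read as zero. For $\phi(x)=(1-x)^k$, the absolute values of the coefficients sum to $\rho^k$. For the unimodal function $\phi(x)=\sqrt x(1-x)^k$, they sum to at most $2\max_{[\lambda,1]}\phi$. Since $\sum_kq^{4k}(k+1)^{-1/2}\le C/\sqrt\lambda$, (12) follows. ∎

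**Proof of Lemma 3.** We have $F_{k+1}=\mathcal P_{\bar\Omega}(\mathcal P_\parallel F_k+\mathcal R(E_k))$ and $|E_k|\le2\alpha$. By (7),
$$\|\mathcal P_\perp\mathcal R(E_k)\|_F\le C\alpha^2,\qquad \|\mathcal P_\parallel\mathcal R(E_k)\|_F\le C\alpha(\ell_k+g_k+\alpha^2)\le\alpha.$$
Orthogonality then gives $f_{k+1}^2\le f_k^2-g_k^2+C\alpha^2(\ell_k+g_k+\alpha^2)$. Finally, use $C\alpha^2g_k\le g_k^2/4+C^2\alpha^4$. ∎

**Proof of Lemma 4.** Let $\xi_k$ be the $k$th term of (14). Integrating (10) along the segment from $0$ to $E_k$ gives
$$\|E_{k+1}\|_F\le(1-\lambda)(1+C\xi_k)\|E_k\|_F.$$
Hence $\|E_k\|_F\le2(1-\lambda)^k\|E_0\|_F$, and (3) gives the first bound. For large $k$, (7) gives $\|E_{k+1}\|_F\le(\rho+C\|E_k\|_F)\|E_k\|_F$, which proves the second. ∎

**Proof of Lemma 5.** On each component of $\mathbb O(d)$, a $b$-Lipschitz function exceeds its mean by $x$ with probability at most $\exp(-(d-2)x^2/(24b^2))$ [16, Theorem 5.17]. Multiplication by a reflection exchanges the components and moves each point by $2$. So the two means differ by at most $2b$. This proves (a) for $d\ge3$, and the case $d\le2$ follows from the bounded diameter.

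For (b), apply (a), with $3t$ in place of $t$, to $x^\top Fy$ for $x,y$ in $1/4$-nets of the unit spheres. There are at most $81^n$ pairs, and the spectral norm is at most twice the maximum over them. Part (c) follows in the same way from the spherical cap bound $\mathbb P(|x^\top Zy|>t\tau)\le2e^{-t^2/2}$. ∎

**Exactness of the rate.** We may assume $\rho>0$, and we use the classical construction of Koenigs. Let $A$ be a unit eigenvector of $\mathcal A$ for $\rho$, and put $\psi_k(E)=\rho^{-k}\langle A,\Phi^k(E)\rangle$. Fix $\rho'\in(\rho,\sqrt\rho)$.

On a small complex ball about $0$, the holomorphic extension of $\Phi$ satisfies $\|\Phi(E)\|_F\le\rho'\|E\|_F$. Hence $\psi_{k+1}-\psi_k=O((\rho'^2/\rho)^k\|E\|_F^2)$ there. So $\psi=\lim\psi_k$ is analytic near $0$, with $\psi(E)=\langle A,E\rangle+O(\|E\|_F^2)$.

Every orbit starting in the open convex set $\mathcal L\cap(\mathcal D-M)$ tends to $0$ and stays where $\Phi$ is analytic. The identity $\psi=\rho^{-j}\psi\circ\Phi^j$ therefore makes $\psi$ analytic on this whole set. Its zero set has measure zero. Outside that zero set, $\liminf_k\rho^{-k}\|E_k\|_F\ge|\psi(E_0)|>0$. ∎

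## Appendix B: Proof of Theorem 2

Put $\beta=\sqrt{\lambda_0}$ and $\mu=\eta^2\beta$. The small absolute constant $\eta$ is chosen first, and $C_0$ afterwards. The constants $c,C$ in this appendix depend on neither.

### A. The instance

Let $d$ be the largest power of two not exceeding $r-3$, and let $e=\mathbf 1/\sqrt d\in\mathbb R^d$. Let $W$ be the Sylvester–Hadamard matrix of order $d$, divided by $\sqrt d$. Each of its rows has at least $d/2$ positive entries. For $z,w\in\mathbb R^d$ and $x,y,y'\in\mathbb R$, put
$$S=\begin{pmatrix}\beta I-\operatorname{diag}(z)&w&-e&-e\\0&0&x-\mu&-1\end{pmatrix},\qquad T=\begin{pmatrix}W&0&0\\e^\top&1&1\\0&y&1\\0&0&y'\end{pmatrix}.$$
Then
$$ST=\begin{pmatrix}\beta W-\operatorname{diag}(z)W+we^\top&w-ye&w-e-y'e\\0&(x-\mu)y&x-\mu-y'\end{pmatrix}.$$
Pad $S$ and $T$ with zeros to sizes $(m-r)\times r$ and $r\times(n-r)$, and put $\mathsf U=\binom{I_r}{S}$ and $\mathsf V=(I_r\ \ T)$. Let $M_t$ be the value of $\mathsf U\mathsf V$ at $z=w=te$ and $x=y=y'=t$. Set $M=M_0$ and $M'=M_\mu$. Primed matrices and operators refer to $M'$.

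Both matrices have their nonzero singular values in $[1,C]$. Both are supported in the upper left $(r+d+1)\times(r+d+2)$ block, which we call the *core*. The unobserved entries are:

- the entries of $S$ and $T$ that contain a variable;
- the entries of the $d\times d$ block of $ST$ at which $W$ is negative;
- the *strip*, formed by the first $d$ rows of the $n'=n-r-d-2$ columns outside the core.

The displayed product shows that $\Delta=M'-M$ lies in $\mathcal L$, and that $2\mu\le\|\Delta\|_F\le3\mu$. Thus $M$ and $M'$ define the same iteration (2).

### B. The spectrum

Let $E\in\mathcal L$ and $t\in\{0,\mu\}$, and partition $E$ after its first $r$ rows and columns. The matrices $(-S\ \ I)$ and $\binom{-T}{I}$ span the left and right null spaces of $M_t$, and their singular values lie in $[1,C]$. Hence, at $M_t$,
$$\|\mathcal P_\perp E\|_F\asymp\zeta:=\|E_{22}-E_{21}T-SE_{12}\|_F.$$
Let $\dot z,\dot w,\dot x,\dot y,\dot y'$ be the increments of the variables that $E$ prescribes. The observed entries of $ST$ give
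$$\|\dot w-\dot z\|_2+\|\dot w-\dot ye\|_2+\|\dot w-\dot y'e\|_2+|\dot x-\dot y'|+|t\dot x+(t-\mu)\dot y|\le C\zeta.$$
The strip part of $E$ has Frobenius norm at most $2\zeta/\beta$, and $\|E_{22}\|_F\le\zeta+\|\dot z\|_2+\|\dot w\|_2$. Therefore
$$\|E\|_F\le C(\zeta/\beta+|\dot y|),\qquad \mu|\dot y|\le C\zeta.$$
So both $H$ and $H'$ have least eigenvalue at least $c\mu^2$. Restricting to the hyperplane $\dot y=0$ shows that all but one of the eigenvalues of $H$ are at least $c\beta^2$.

For $E=\Delta$ and $t=0$, we have $\zeta=\|(S'-S)(T'-T)\|_F=\mu^2$. Let $\mathcal F$ project onto the orthogonal complement in $\mathcal L$ of the lowest eigenvector of $H$. We conclude that
$$\lambda=\lambda_{\min}(H)\asymp\mu^2,\qquad \|\mathcal P_\perp\Delta\|_F\le C\mu^2,\qquad \|\mathcal F\Delta\|_F\le C\mu^2/\beta=C\eta^2\mu. \tag{18}$$
This gives the required bounds on $\lambda_{\min}(H)$.

### C. The quadratic drift

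Put $\gamma=1/(1+\beta^2)$. Let $B$ be supported on the strip, with all columns orthogonal to $e$. Write a column as $b=\binom u0$ with $u\in\mathbb R^r$. At $t=0$ we have $S^\top Su=\beta^2u$, so $\mathsf U^+b=\gamma u$. It follows that $\mathcal AB=\gamma B$ and $|\mathcal P_\perp B|\le\beta|B|$.

Since $BM^+=0$, we have $\mathcal Q(B,\mathcal P_\perp B)=P_U^\perp BB^\top(M^+)^\top$. Direct multiplication gives
$$P_U^\perp\Delta=P_U^\perp(\mathsf U'-\mathsf U)\mathsf V',\qquad b^\top P_U^\perp(\mathsf U'-\mathsf U)=\frac{\gamma\beta\mu}{\sqrt d}u^\top,\qquad u^\top\mathsf V'=u^\top\mathsf V .$$
Using $\mathsf VM^+=\mathsf U^+$ and summing over the columns, we obtain
$$\langle\Delta,\mathcal Q(B,\mathcal P_\perp B)\rangle=\sum_bb^\top P_U^\perp\Delta M^+b=\frac{\gamma^2\beta\mu}{\sqrt d}\|B\|_F^2. \tag{19}$$

### D. The starting point

Define $\tau$ by
$$\tau^2(d-1)n'=\beta(2+\beta^2)\sqrt d\,\|\Delta\|_F^2/\mu, \tag{20}$$
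and put $R=\tau\sqrt{mn}$. Then $\tau\sqrt n\,r^{1/4}\asymp\eta\beta$. Hence $R\le C\eta^{-1}\sqrt{\lambda m}/r^{1/4}$, as required. Also put $K=2\lceil\eta^{-1/2}\beta^{-2}\rceil$.

Let $Z=X^{(0)}-M$ be uniform on the ball of radius $R$. Write $E_0=B_0+\Xi_0$, where $B_0$ is the orthogonal projection onto the space of matrices $B$ considered above. Then $L_k=B_k+\Xi_k$, with $B_k=\gamma^kB_0$ and $\Xi_k=\mathcal A^k\Xi_0$. For large $C_0$, with probability at least $9/10$,
$$\Big|\frac{\|B_0\|_F^2}{\tau^2(d-1)n'}-1\Big|\le\eta,\qquad |B_0|+\|B_0\|_{H'}\le C\eta\beta,\qquad \|\Xi_0\|_H+\|\Xi_K\|_{H'}\le\eta^5\beta. \tag{21}$$
The first bound is the law of large numbers in the Gaussian representation of $Z$. The second follows from Lemma 5(c) and (15), applied at $M'$.

For the third, note that $H$, $H'$ and the normal projections preserve the matrices supported in the core. So (15) applies to the core as an instance of its own. With Lemma 5(c), it bounds the core contribution by $Cr^{3/4}\tau$. The rest of $\Xi_0$ has rank at most one and Frobenius norm at most $\|Z\|_2\le C\tau\sqrt n$. The total is at most $C\eta\beta(\sqrt{r/n}+r^{-1/4})$, which is small enough for large $C_0$.

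### E. The first $K$ iterations

Assume (21). By (12) and (18),
$$|L_k|\le\alpha:=C\eta\beta,\qquad |\Xi_k|\le\eta^5\beta,\qquad \sum_k|\mathcal P_\perp B_k|\le C\eta,\qquad \sum_k|\mathcal P_\perp\Xi_k|\le C\eta^3.$$
Since $K\alpha^2\le C\eta^{3/2}$, induction with (13) gives $f_k^2+\frac34\sum_{j<k}g_j^2\le C\eta\alpha^2\le\alpha^2$ for $k\le K$. Thus
$$\max_{k\le K}f_k\le C\eta^{3/2}\beta,\qquad \sum_{k<K}g_k\le C\eta^{5/4}. \tag{22}$$

*The component along $\Delta$.* From (3),
$$\langle\Delta,F_K\rangle=\sum_{k<K}\langle\mathcal P_\perp\Delta,\mathcal R(E_k)-F_k\rangle+\sum_{k<K}\langle\Delta,\mathcal P_\parallel\mathcal R(E_k)\rangle.$$
By (7), (18) and (22), the first sum is at most $C\eta^{5/4}\mu^2$ in absolute value. By (1), (8) and the bilinearity of $\mathcal Q$,
$$\|\mathcal P_\parallel\mathcal R(E_k)-\mathcal Q(B_k,\mathcal P_\perp B_k)\|_F\le C\alpha^3+C\alpha(g_k+|\mathcal P_\perp\Xi_k|)+C|\mathcal P_\perp B_k|(f_k+|\Xi_k|).$$
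These errors sum to at most $C\eta^{9/4}\beta=C\eta^{1/4}\mu$.

Since $\gamma^2/(1-\gamma^2)=1/(\beta^2(2+\beta^2))$ and $\gamma^{2K}\le\eta$, equations (19)–(21) give
$$\sum_{k<K}\langle\Delta,\mathcal Q(B_k,\mathcal P_\perp B_k)\rangle=(1+O(\eta))\|\Delta\|_F^2.$$
Consequently,
$$|\langle\Delta,F_K-\Delta\rangle|\le C\eta^{1/4}\mu^2. \tag{23}$$

*The other components.* For $K/2\le k\le K$ we have $\gamma^k\le2^{-1/\sqrt\eta}$, and hence $|E_k|\le C\eta^{3/2}\beta$. Unroll the recursion for $F_k$ from time $K/2$, and use (7) and (11):
$$\|\mathcal FF_K\|_F\le e^{-c\beta^2K}\alpha+C\sum_{k=K/2}^{K-1}\Big(\frac{\eta^3\beta^2}{\sqrt{K-k}}+\eta^{3/2}\beta\,(\ell_k+g_k+\eta^3\beta^2)\Big)\le C\eta^{1/2}\mu .$$
By (18), $\|\mathcal F(F_K-\Delta)\|_F\le C\eta^{1/2}\mu$, and the component of $\Delta$ along the lowest eigenvector has size at least $\mu$. Together with (23), this gives $\|F_K-\Delta\|_F\le C\eta^{1/4}\mu$. Therefore
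$$\|X^{(K)}-M'\|_{H'}\le\gamma^K\|B_0\|_{H'}+\|\Xi_K\|_{H'}+\|F_K-\Delta\|_F\le C\eta^{1/4}\mu .$$
Since $\lambda_{\min}(H')\ge c\mu^2$, for small $\eta$ the iterate $X^{(K)}$ lies in the region of Theorem 1 about $M'$. IHTSVD therefore converges to $M'$. ∎

## Appendix C: Lemmas for Theorem 3

### A. Proof of Lemma 6

For $r=1$, oddness gives $\|F\|_F\le b$. Let $r\ge2$. Let $G$ be a skew-symmetric $r\times r$ matrix, independent of $O$, with independent standard Gaussian entries above the diagonal. Let $J$ be the partial isometry in its polar decomposition.

The matrix $J$ is skew-symmetric, and its kernel has dimension at most one. So $\|e^{\pi J}+I\|_F\le2$, and oddness gives
$$2\|F(O)\|_2\le2b+\|F(e^{\pi J}O)-F(O)\|_2.$$
For each $t$, the matrix $e^{tJ}O$ is Haar and independent of $J$. By Rademacher's and Fubini's theorems, integration along this path gives
$$2\,\mathbb E\|F\|_2\le2b+\pi\,\mathbb E\|dF_O[JO]\|_2 .$$

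By orthogonal invariance, $G$ is distributed as an independent Haar conjugate of a block diagonal matrix. Its blocks are $\xi_i\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ with exchangeable $\xi_i>0$, together with one zero if $r$ is odd. Thus $\mathbb E[G\mid J]=(\mathbb E\xi_1)J$. The nuclear norm of $G$ is at least $\|G\|_F^2/\|G\|_2$, so $\mathbb E\xi_1\ge c\sqrt r$. By Jensen's inequality, it remains to prove that, for almost every $O$,
$$\mathbb E\Big\|\sum_ig_iA_i\Big\|_2\le C\sqrt r\,b.$$
Here the $g_i$ are independent standard Gaussians, and the $A_i$ are the fewer than $r^2$ derivatives of $F$ along an orthonormal tangent basis.

For a unit vector $x$,
$$\sum_i\|x^\top A_i\|_2^2=\sum_j\|\nabla(x^\top F^j)\|_F^2\le s(F)^2,$$
and the same holds for the transposes. So $\sigma\le\sqrt r\,b$ in Proposition 2. The Lipschitz bound gives $v\le b$.

Each $A_i$ has at most $r^4$ singular values above $b/r^2$. Compress $\sum_ig_iA_i$ on both sides to the spans of all the corresponding singular vectors. These spans have dimension at most $r^6$. The compression does not increase $\sigma$ or $v$, and it changes each $A_i$ by at most $2b/r^2$ in spectral norm. Proposition 2 now gives the bound $2b+C(\sqrt r+\log^{3/2}(2r^6))b\le C\sqrt r\,b$. ∎

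### B. Proof of Lemma 7

*Lipschitz bounds.* Put $G_O=UOU^\top+P_U^\perp$. This matrix is orthogonal, and
$$\mathcal R_O(E)=G_O\,\mathcal R_I(G_O^\top E). \tag{24}$$
The range of $\Pi_k$ is convex and invariant under $G_O^\top$. Its elements have spectral norm at most $4\epsilon q^k$.

Run (16) at two points $(Q,O)$ and $(Q',O')$. Put
$$h=\|O-O'\|_F,\qquad z_k=\|\tilde E_k-\tilde E_k'\|_F,\qquad y_k=\|\mathcal P_\perp(\tilde E_k-\tilde E_k')\|_F.$$
Let $E=\Pi_k\tilde E_k$ and $E'=\Pi_k\tilde E_k'$. The difference of the two residuals is
$$D_k=(G_O-G_{O'})\mathcal R_I(G_O^\top E)+G_{O'}\big[\mathcal R_I(G_O^\top E)-\mathcal R_I(G_{O'}^\top E')\big].$$
The first term has no normal part. By the spectral form of (7), its Frobenius norm is at most $h\|\mathcal P_\parallel\mathcal R_I(G_O^\top E)\|_2\le Ch\epsilon^2q^{2k}u_k$.

The two arguments in the bracket differ by at most $z_k+4\epsilon q^kh$, and their normal parts differ by at most $y_k$. Integrating (9) along the segment between them gives
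$$\|\mathcal P_\perp D_k\|_F\le C\epsilon q^k(z_k+\epsilon q^kh),\qquad \|\mathcal P_\parallel D_k\|_F\le C\epsilon q^k\big(y_k+u_k(z_k+\epsilon q^kh)\big). \tag{25}$$

We claim that $z_k\le bq^{2k}$ and $y_k\le bq^{2k}u_k$, where $b=C'(z_0+\delta\epsilon h)$ for a large absolute constant $C'$. This holds for $k=0$. If it holds before time $k$, then unrolling (16) and using (11) and (25) gives
$$q^{-2k}z_k\le Cz_0+C\epsilon(b+\epsilon h)\sum_{i=1}^kq^{2i}\big(i^{-1/2}+u_{k-i}\big),$$
$$q^{-2k}y_k\le Cz_0u_k+C\epsilon(b+\epsilon h)\sum_{i=1}^kq^{2i}\big(i^{-1}+i^{-1/2}u_{k-i}\big).$$
By the rearrangement inequality, the first sum is at most $C\sqrt{\Lambda/\lambda}$. Since $\sum_{i\le k}(i(k-i+1))^{-1/2}\le C$, the second is at most $C\Lambda\le Cu_k\sqrt{\Lambda/\lambda}$.

Thus both $q^{-2k}z_k$ and $q^{-2k}y_k/u_k$ are at most $Cz_0+C\delta(b+\epsilon h)$. This is at most $b$ when $C'\ge2C$ and $C\delta\le1/2$, which proves the claim. Since $z_0\le c_0\epsilon\|Q-Q'\|_F$, all the Lipschitz bounds follow.

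*Column bounds.* If $\theta=\sqrt{r/n}$, the remaining assertions follow from $s(F),s(F^\top)\le\sqrt n\operatorname{Lip}(F)$. Assume therefore that $\theta=\lambda$, so that $\epsilon\le c_0\lambda$.

Fix $Q$, and put $l_k=C'\delta\epsilon q^{2k}$. This bounds the Lipschitz constant of $\tilde E_k$ in $O$, and $l_k\ge\epsilon^2q^{2k}$. We have $\|\mathcal P_\parallel\tilde E_0\|_F\le\sqrt{2r}\,\epsilon$. By (1) and (7), the residual at step $j$ has Frobenius norm at most $C\sqrt r\,\epsilon^2q^{2j}$. Hence
$$\|\tilde E_k\|_F\le C\sqrt r\,\epsilon q^k\qquad(k\ge1). \tag{26}$$

The functional $s$ is a seminorm. A fixed linear map that acts on each column separately multiplies $s$ by at most its norm. For products of maps,
$$s(AF)\le\sup\|A\|_2\;s(F)+\operatorname{Lip}(A)\,\sup\|F\|_F. \tag{27}$$
In particular, $s(AP_V)\le\sqrt r\operatorname{Lip}(A)$.

Consider the first step, in which $E=\tilde E_0$ does not depend on $O$. For skew-symmetric $J$, put $\hat J=UJU^\top$. By (24) and (17), the derivative of $\mathcal R_O(E)$ along $e^{tJ}O$ is
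$$\hat J\,\mathcal R_O(E)+\hat{\mathcal P}_\perp(\hat JE)-\sum_{i\ge1}\mathcal W^i\hat{\mathcal P}_\parallel(\hat JE).$$
This is a sum of terms $AJB$, where $A$ has $r$ columns, $B$ has $r$ rows, neither depends on $J$, and $\sum\|A\|_2\|B\|_2\le C\epsilon^2$. Each term contributes at most $\|A\|_2\|B\|_F$ to $s$. So $s(\tilde E_1)\le C\sqrt r\,\epsilon^2\le C\sqrt r\,l_1$.

Now let $k\ge1$ and $E=\Pi_k\tilde E_k$. We have $\operatorname{clip}_a(A)=\varphi((AA^\top)^{1/2})A$, where $\varphi(x)=\min\{1,a/|x|\}$. The left factor is a block of $\varphi$ applied to the symmetric dilation of $A$, so it is $\sqrt2/a$-Lipschitz in $A$. By (26) and (27),
$$s(E)\le Cs(\tilde E_k)+C\sqrt r\,l_k/u_k .$$

Let $\hat P$ project onto the column space of $Y=\mathcal P_r(M+E)$. Then
$$\mathcal R_O(E)=\mathcal R_O(E)P_V+(\hat P-P_U)EP_V^\perp,\qquad \|\hat P-P_U\|_2\le C\epsilon q^k.$$
The derivative of $\hat P$ in $E$ is $(I-\hat P)\dot YY^+$ plus its transpose, which is bounded by (17). Also, $\hat P-P_U$ is the conjugate by $G_O$ of the same quantity at $(I,G_O^\top E)$. So $\hat P$ is $C(l_k+\epsilon q^k)$-Lipschitz in $O$. Using (25)–(27) and $\epsilon\le u_k$, we obtain
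$$s(\mathcal R_O(E))\le C\epsilon\,s(\tilde E_k)+C\sqrt r\,l_k .$$

Define $\mathcal BZ=\mathcal P_{\bar\Omega}(P_UZ)$ on $\mathcal L$. It acts on each column separately, and $0\preceq\mathcal B\preceq\mathcal A$. Since $(\mathcal A-\mathcal B)Z=\mathcal P_{\bar\Omega}(P_U^\perp ZP_V)$, we have
$$\tilde E_{k+1}=\mathcal B\tilde E_k+\Gamma_k,\qquad s(\Gamma_k)\le C\epsilon\,s(\tilde E_k)+C\sqrt r\,l_k. \tag{28}$$
For small $c_0$ we have $1-\lambda+C\epsilon\le q^4$. So (28) gives $s(\tilde E_k)\le C\sqrt r\,l_k/\lambda$, which settles the first two blocks. It also gives $s(\Gamma_k)\le C\sqrt r\,l_k$.

For the third block, the maps $Z\mapsto P_U^\perp\mathcal B^iZ$ also act on each column separately. As in (11), their norms are $\|(I-\mathcal B)^{1/2}\mathcal B^i\|\le Cq^{4i}/\sqrt{i+1}$. Unrolling (28) yields
$$s(\mathcal P_\perp\tilde E_k)\le s(P_U^\perp\tilde E_k)+\sqrt r\,l_k\le C\sqrt r\,l_k/\sqrt\lambda\le C\sqrt r\,l_ku_k/\lambda .$$
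Since $l_k/\lambda=C'c_0\epsilon q^{2k}$, these are the required bounds.

The argument for the transposes is the same, with $\mathcal BZ=\mathcal P_{\bar\Omega}(ZP_V)$ and the projection onto the row space of $Y$. That projection depends only on $G_O^\top E$, so it obeys the same Lipschitz bound. ∎
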